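# THE RADIUS OF CONVERGENCE OF THE SEMI-SMOOTH NEWTON METHOD FOR DIRICHLET CONTROL OF THE STRONGLY DAMPED LAMÉ SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong damping is known to make the semi-smooth Newton method locally superlinearly convergent for box-constrained Dirichlet control of the dynamical Lamé system. We ask how large the ball of convergence is and which damping makes it largest. We consider $L^2$-tracking on a smooth bounded domain in dimension $d=2,3$, with control cost $\alpha$ and damping parameter $\rho\in(0,1]$. For small $\alpha$ and a box of half-width $b$ centered at the unconstrained minimizer, the radius of convergence in $L^2$ equals
$$b\,\min\{\alpha\rho^{d/4},\ \alpha^{(d+1)/2}\rho^{-1/2}\}$$
up to constant factors. Hence too much damping shrinks the ball, as does too little. Its order is largest for $\rho\asymp\alpha^{1/2}$ if $d=2$ and for $\rho\asymp\alpha^{4/5}$ if $d=3$. For arbitrary data we obtain a lower bound of the same form, with $b$ replaced by a complementarity margin of the solution.

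## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain with $C^\infty$-boundary $\Gamma$ and outer normal $n$. For $T>0$ set
$$I=(0,T),\quad Q=I\times\Omega,\quad \Sigma=I\times\Gamma,\quad U=L^2(\Sigma)^d,\quad Y=L^2(Q)^d .$$
We study the control problem
$$\text{Minimize}\quad \tfrac12\|y-y_d\|_Y^2+\tfrac\alpha2\|u\|_U^2\quad\text{subject to}\quad y=Su,\quad u_a\le u\le u_b, \tag{1.1}$$
where $y_d\in Y$, $0<\alpha\le1$, and $u_a\le u_b$ belong to $U$. The state $y=Su$ is the very weak solution of
$$\begin{cases} y_{tt}-Ly-\rho Ly_t=0&\text{in }Q,\\ y(0)=y_t(0)=0&\text{in }\Omega,\\ y=u&\text{on }\Sigma.\end{cases}\tag{1.2}$$
Here $0<\rho\le1$, and $Ly=\operatorname{div}\sigma(y)=\mu\Delta y+(\lambda+\mu)\nabla\operatorname{div}y$ with $\lambda,\mu>0$. Body forces and initial data can be absorbed into $y_d$.

Let $u^*$ be the solution of (1.1) and put $q(u)=S^*(y_d-Su)$. In its active set form [5], the semi-smooth Newton method determines $u_{k+1}$ componentwise from
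$$u_{k+1}=\begin{cases}u_b&\text{where }q(u_k)>\alpha u_b,\\ u_a&\text{where }q(u_k)<\alpha u_a,\\ q(u_{k+1})/\alpha&\text{elsewhere.}\end{cases}\tag{1.3}$$

Kröner [8, Theorem 4.3] proved that (1.3) converges superlinearly if $\|u_0-u^*\|_U$ is small enough. This extended the result of Kröner, Kunisch, and Vexler [9] for the wave equation. In both papers the damping is introduced for the benefit of the Newton method, but the neighborhood of convergence is not quantified. One therefore cannot tell how much damping should be used.

Let $r_*$ be the *radius of convergence*, the supremum of all $r$ such that (1.3) converges to $u^*$ whenever $\|u_0-u^*\|_U\le r$. We relate it to
$$R=R(\alpha,\rho)=\min\{\alpha\rho^{d/4},\ \alpha^{(d+1)/2}\rho^{-1/2}\}.\tag{1.4}$$
The following statements hold with constants independent of $\alpha$, $\rho$, $y_d$, $u_a$, and $u_b$.

* For arbitrary data, $r_*\ge c\varepsilon R$ whenever the set on which $q(u^*)/\alpha$ is $\varepsilon$-close to a bound without being equal to it has measure at most $(cR)^2$. Such an $\varepsilon>0$ always exists (Theorem 4.1).
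* If $\alpha$ is small and the box is centered at the unconstrained minimizer with half-width $b$, then $cbR\le r_*\le CbR$ (Theorem 4.2).
* If $u_b-u_a\equiv2b$, the constraints are inactive on a given open part of $\Sigma$, and $\alpha$ is small, then a single step doubles some error of size at most $CbR$. Here the constants depend on that part of $\Sigma$ (Theorem 4.3).

The two terms in (1.4) have different origins. The first comes from shear waves of frequency $\rho^{-1/2}$, the highest that survive for a time of order one. The second comes from a viscous boundary layer of depth $\alpha$. When $\rho\ge\alpha$, a pulse of duration $\alpha^2/\rho$ creates such a layer. Stronger damping thus lets shorter pulses, which have smaller norm, defeat the method.

We are not aware of earlier two-sided estimates of $r_*$ for this problem or its scalar analogue. Global convergence of active set methods for large $\alpha$ is proved in [4, 6, 10], and globalizations for small $\alpha$ are analyzed in [6, 15]. Conditions on the measure of almost active sets are used to obtain convergence orders in [6, 14]. Cycling in finite dimensions is well known, see, e.g., [3]. Mesh-dependent iteration counts for obstacle and Signorini problems are studied in [13].

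The proofs use the Rellich multiplier familiar from hidden regularity [2, 11]. The lower bound also uses a summation over spectral windows, which Barnett and Hassell [1] carried out for the Dirichlet Laplacian. For the upper bound we construct a functional that increases along (1.3) and vanishes at the solution, so that one positive value rules out convergence.

Section 2 gives criteria for convergence and divergence in an abstract setting. Section 3 provides estimates for (1.2) that are uniform in $\rho$. Section 4 contains the main results.

## 2. CONVERGENCE AND DIVERGENCE FOR A GENERAL CONTROL PROBLEM

We identify $U$ with the scalar space $L^2(X)$, where $X=\Sigma\times\{1,\dots,d\}$, and write $|E|$ for the measure of $E\subset X$. In this section $S\colon U\to Y$ may be any bounded linear operator. We put $K=S^*S$ and denote the norm and inner product of $U$ by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

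Let $P$ be the pointwise projection onto $[u_a,u_b]$. Set $\xi^*=q(u^*)/\alpha$, $\xi_k=q(u_k)/\alpha$, and $e_k=u_k-u^*$, so that $\xi_k-\xi^*=-Ke_k/\alpha$. The solution is characterized by $u^*=P(\xi^*)$. If $\chi_k$ is the indicator function of $\{u_a\le\xi_k\le u_b\}$, then (1.3) reads
$$u_{k+1}=P(\xi_k)+\chi_k(\xi_{k+1}-\xi_k).\tag{2.1}$$
The step is well defined because $\alpha+\chi_kK\chi_k$ is coercive.

Define the *margin* $m$ pointwise as the smallest nonzero number among $|\xi^*-u_a|$ and $|\xi^*-u_b|$, with $m=\infty$ if both vanish. Put
$$\nu(\varepsilon)=|\{m<\varepsilon\}|.$$
Since $m>0$, we have $\nu(\varepsilon)\to0$ as $\varepsilon\to0$. Strict complementarity is not needed for this.

**Lemma 2.1.** *Let $0<\delta\le1/8$ and $B,\varepsilon>0$. Suppose that $K=K_1+K_2$ with*
$$\|K_1\|_{U\to L^\infty}\le\alpha B,\qquad \|K_2\|_{U\to U}\le\alpha\delta .$$
*If $B^2\nu(\varepsilon)\le\delta^2$ and $B\|e_k\|\le\varepsilon/2$, then $\|e_{k+1}\|\le4\delta\|e_k\|$.*

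*Proof.* By (2.1),
$$e_{k+1}+\alpha^{-1}\chi_kKe_{k+1}=r,\qquad r=P(\xi_k)-P(\xi^*)-\chi_k(\xi_k-\xi^*).$$
The difference quotients of $P$ lie in $[0,1]$, so $|r|\le|Ke_k|/\alpha$. Outside $E=\{|Ke_k|\ge\alpha m\}$, the segment from $\xi^*$ to $\xi_k$ contains no bound, except possibly $\xi^*$ itself. Hence $r=0$ there.

On $E\cap\{m\ge\varepsilon\}$ we have $|K_2e_k|\ge\alpha\varepsilon/2$. Chebyshev's inequality gives
$$|E|\le\nu(\varepsilon)+4\delta^2\varepsilon^{-2}\|e_k\|^2\le2\delta^2/B^2 .$$
Consequently, for all $g\in U$,
$$\|Kg\|_{L^2(E)}\le\alpha\,(B|E|^{1/2}+\delta)\|g\|\le\tfrac52\alpha\delta\|g\| .$$
This yields $\|r\|\le\frac52\delta\|e_k\|$ and $\langle Kr,r\rangle\le\alpha\|r\|^2$. The function $v=e_{k+1}-r$ satisfies $\alpha v=-\chi_kK(v+r)$. Therefore
$$\alpha\|v\|^2=-\|Sv\|_Y^2-(Sr,Sv)_Y\le\tfrac14\|Sr\|_Y^2\le\tfrac\alpha4\|r\|^2 ,$$
and $\|e_{k+1}\|\le\frac32\|r\|\le4\delta\|e_k\|$. $\square$

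**Definition 2.2.** *Problem (1.1) is centered with half-width $b>0$ if $u_a=\bar u-b$ and $u_b=\bar u+b$, where $\bar u$ is the minimizer without control constraints.*

An example is $y_d=0$ with $-b\le u\le b$. For a centered problem we have $u^*=\xi^*=\bar u$ and $m\equiv b$. In this case we define
$$\Psi(e)=\alpha b^2\int_X\psi\Big(\frac{Ke}{\alpha b}\Big)-\frac12\langle Ke,e\rangle,\qquad \psi(x)=\max\Big\{|x|-\frac32,\ -\frac{x^2}2\Big\}.$$
The maximum is attained by the first entry for $|x|\ge1$ and by the second for $|x|\le1$. It follows that
$$\psi(x)\ge|x|-2|x|^{1/2},\qquad|\psi(x+y)-\psi(x)|\le(|x|+|y|)|y|.\tag{2.2}$$
The functional $\Psi$ is even and continuous on $U$, and $\Psi(0)=0$.

The next lemma shows that, up to a change of sign, the Newton step is a minorize-maximize step for $\Psi$ in the sense of [7].

**Lemma 2.3.** *For a centered problem, $\Psi(e_{k+1})\ge\Psi(e_k)$. If $\Psi(e_0)>0$, then the sequence $(u_k)$ does not converge in $U$.*

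*Proof.* Let $\mathcal A=\{|Ke_k|>\alpha b\}$. Put $\varsigma=\operatorname{sign}(Ke_k)$ on $\mathcal A$ and $\varsigma=0$ elsewhere. Then (1.3) says that
$$e_{k+1}=-b\varsigma-\alpha^{-1}\chi_kKe_{k+1}.\tag{2.3}$$
Consider the concave quadratic functional
$$\Phi(v)=b\langle\varsigma,Kv\rangle-\tfrac32\alpha b^2|\mathcal A|-\tfrac1{2\alpha}\|\chi_kKv\|^2-\tfrac12\langle Kv,v\rangle .$$
It arises from $\Psi$ by selecting at each point an entry of the maximum that is attained for $e_k$. Thus $\Phi\le\Psi$ and $\Phi(e_k)=\Psi(e_k)$. Its gradient is $K(b\varsigma-\alpha^{-1}\chi_kKv-v)$, which vanishes at $v=-e_{k+1}$ by (2.3). Hence
$$\Psi(e_{k+1})=\Psi(-e_{k+1})\ge\Phi(-e_{k+1})\ge\Phi(e_k)=\Psi(e_k).$$
If $(u_k)$ converges, its limit is $u^*$ by (2.1). Then $\Psi(e_k)\to0$, which is impossible when $\Psi(e_0)>0$. $\square$

We obtain positive values of $\Psi$ from localized approximate eigenfunctions of $K$. By this we mean functions $f\in U\setminus\{0\}$ with
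$$|f|\le1,\qquad\int_X|f|^{1/2}\le C_0\|f\|^2,\qquad\|Kf-\kappa f\|\le\eta\kappa\|f\| .\tag{2.4}$$

**Lemma 2.4.** *Given $C_0$, fix $M\ge12$ with $M-2C_0M^{1/2}\ge3$, and let $\eta=1/(2M^2)$. Suppose that $f$ satisfies (2.4) with $\kappa\ge M^2\alpha$, and put $e=M\alpha b f/\kappa$. Then $|e|\le b$, and the following statements hold.*

(i) *If the problem is centered with half-width $b$, then $\Psi(e)>0$.*

(ii) *Let $u_b-u_a\equiv2b$, and let $u_a<u^*<u_b$ on a set $\mathcal O$ with $\int_{\mathcal O}f^2\ge\frac12\|f\|^2$. Then $\|e_1\|\ge2\|e_0\|$ for one of the choices $e_0=\pm e$.*

*Proof.* Clearly $|e|\le b|f|/M$. Write $Kf=\kappa(f+g)$, so that $\|g\|\le\eta\|f\|$ and $Ke=\alpha bM(f+g)$.

(i) From (2.2), (2.4), and $\int|f|\ge\|f\|^2$ we get
$$\int_X\psi(M(f+g))\ge(M-2C_0M^{1/2}-2M^2\eta)\|f\|^2\ge2\|f\|^2 .$$
Moreover, $\frac12\langle Ke,e\rangle\le M^2\alpha^2b^2\kappa^{-1}\|f\|^2\le\alpha b^2\|f\|^2$. Hence $\Psi(e)\ge\alpha b^2\|f\|^2$.

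(ii) Since $C_0\le M^{1/2}/2$,
$$\int_{\{|f|\le3/M\}}f^2\le(3/M)^{3/2}C_0\|f\|^2\le\tfrac14\|f\|^2 .$$
Thus $\mathcal O\cap\{|f|>3/M\}$ has measure at least $\frac14\|f\|^2$. The set $\{|g|>1/M\}$ has measure at most $M^2\eta^2\|f\|^2\le\frac18\|f\|^2$. Consequently,
$$|Kf|>2\kappa/M\quad\text{on a set }E\subset\mathcal O\text{ with }|E|\ge\tfrac18\|f\|^2 .\tag{2.5}$$
On $E$ we have $\xi^*=u^*\in[u_a,u_b]$ and $|Ke|/\alpha>2b$. The Newton successors of $u^*+e$ and $u^*-e$ therefore equal opposite bounds on $E$. One of them has error at least $b|E|^{1/2}\ge b\|f\|/\sqrt8$, whereas $\|e\|\le b\|f\|/12$. $\square$

## 3. THE STRONGLY DAMPED LAMÉ SYSTEM

From now on $S$ is the solution operator of (1.2). Unless stated otherwise, the constants $c,C>0$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\Omega,T,\lambda,\mu$. Function spaces are complexified, and inner products are linear in the first argument. Subscripts $\Omega$ and $\Gamma$ indicate $L^2$-norms and inner products on these sets.

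### 3.1. Representation in the frequency domain

Let $A=-L$ with domain $H^2(\Omega)^d\cap H_0^1(\Omega)^d$. This operator is positive and self-adjoint with compact resolvent. On $\Gamma$ put
$$\partial_Ly=\mu\,\partial_ny+(\lambda+\mu)(\operatorname{div}y)\,n ,$$
which equals $\sigma(y)n$ if $y$ vanishes on $\Gamma$. For $\operatorname{Re}z>0$ define $D(z)\colon L^2(\Gamma)^d\to L^2(\Omega)^d$ by
$$D(z)^*=-\partial_L(\bar z^2+A)^{-1}.$$
For smooth $f$, Green's formula shows that $y=D(z)f$ is the smooth solution of $Ly=z^2y$ with $y|_\Gamma=f$.

For $\tau\in\mathbb R$ and $r\ge0$ set
$$s=1+i\tau,\qquad z=z(\tau)=\frac{s}{\sqrt{1+\rho s}},\qquad\gamma(r)=1+\min\{\rho r^2,r\}.$$
We have $z(-\tau)=\overline{z(\tau)}$. The function $\gamma$ is increasing and has Lipschitz constant at most $2$. Primes denote derivatives with respect to $\tau$.

**Lemma 3.1.** *For all $\tau\in\mathbb R$,*
$$\operatorname{Re}z\asymp\gamma(|z|),\quad|s|\asymp|z|(1+\rho|z|),\quad|z'|\le\frac{|z|}{|s|}\le1,\quad|\operatorname{Re}z'|\le C\frac{\operatorname{Re}z}{|s|}.$$
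*For $\tau\ge1$ we also have $\operatorname{Im}z\ge c|z|$ and $|z|'\ge c/(1+\rho|z|)$.*

*Proof.* Let $\tau\ge0$, $\phi=\arg s$, and $\phi_1=\arg(1+\rho s)\in[0,\phi]$. Then $|z|\asymp\min\{|s|,(|s|/\rho)^{1/2}\}$ and
$$\frac{\operatorname{Re}z}{|z|}=\cos\phi\cos\frac{\phi_1}2+\sin\phi\sin\frac{\phi_1}2\asymp\frac1{|s|}+\min\{\rho|s|,1\}.$$
Distinguishing the cases $\rho|s|\le1$ and $\rho|s|\ge1$ gives the first two relations. Next,
$$z'=\tfrac i2\big[(1+\rho s)^{-1/2}+(1+\rho s)^{-3/2}\big].$$
Hence $|z'|\le|z|/|s|$ and $|\operatorname{Re}z'|\le\phi_1|z|/|s|$, where $\phi_1\le C\min\{\rho|s|,1\}\le C\operatorname{Re}z/|z|$. The last two assertions follow from $\arg z\ge\phi/2$ and $(\log|z|)'\ge\tau/(2|s|^2)$. $\square$

By the definition of very weak solutions (see [8, Sections 3.3 and 4.3]), $S^*g=-\partial_L(p-\rho p_t)$, where
$$p_{tt}+Ap-\rho Ap_t=g,\qquad p(T)=p_t(T)=0 .$$
Suppose first that $g$ takes values in a finite sum of eigenspaces of $A$. Extend $g$ by zero and solve this equation on $\mathbb R$. Then $p=0$ for $t>T$, and $p,p_t$ stay bounded as $t\to-\infty$. Fourier transformation in time gives
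$$\big(e^t(p-\rho p_t)\big)^{\wedge}=(\bar z^2+A)^{-1}(e^tg)^{\wedge}.$$
Let $\mathbf D$ be the Fourier multiplier in time with symbol $D(z(\tau))$. It is bounded by (3.4) below, so density yields
$$S^*=\mathbf 1_I\,e^{-t}\,\mathbf D^*\,e^{t}\,\mathbf 1_I,\qquad S=\mathbf 1_I\,e^{t}\,\mathbf D\,e^{-t}\,\mathbf 1_I .\tag{3.1}$$

### 3.2. Smoothing estimates

Fix a smooth real vector field $h$ on $\overline\Omega$ with $|h|\le1$ and $h=n$ on $\Gamma$. For smooth $y$ with trace $f$ and $w=\partial_ny$, the Rellich identity reads
$$2\operatorname{Re}(Ly,h\cdot\nabla y)_\Omega=\mu\|w\|_\Gamma^2+(\lambda+\mu)\|w\cdot n\|_\Gamma^2+O\big(\|\nabla_\Gamma f\|_\Gamma^2+\|\nabla y\|_\Omega^2\big).\tag{3.2}$$
To verify it, let $W=\mu|\nabla y|^2+(\lambda+\mu)|\operatorname{div}y|^2$. Integration by parts turns the left side into $\int_\Gamma(2\operatorname{Re}\partial_Ly\cdot\bar w-W)+O(\|\nabla y\|^2_\Omega)$. Since $\operatorname{div}y=w\cdot n+\operatorname{tr}\nabla_\Gamma f$ on $\Gamma$, the boundary integrand equals
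$$\mu|w|^2+(\lambda+\mu)|w\cdot n|^2-\mu|\nabla_\Gamma f|^2-(\lambda+\mu)|\operatorname{tr}\nabla_\Gamma f|^2 .$$

For $j=1,2,\dots$ let $\Pi_j$ be the spectral projection of $A^{1/2}$ onto $[j-1,j)$. For the Dirichlet Laplacian, estimates of the following kind are proved in [1, 16].

**Lemma 3.2.** *If $v=\Pi_jv$ and $\|v\|_\Omega=1$, then $\|\partial_Lv\|_\Gamma\le Cj$ and $\|\partial_Lv\|_{L^\infty(\Gamma)}\le Cj^{(d+1)/2}$.*

*Proof.* The function $(L+j^2)v$ lies in the range of $\Pi_j$ and has norm at most $2j$. Elliptic regularity gives $\|v\|_{H^k}\le C_kj^k$ and $\|(L+j^2)v\|_{H^k}\le C_kj^{k+1}$.

Fix finitely many smooth vector fields on $\overline\Omega$ that are tangent to $\Gamma$ and span its tangent spaces. Let $Z$ be a product of $k\le2$ of them. Then $Zv=0$ on $\Gamma$, and $[L,Z]$ has order at most $k+1$. Hence
$$j\|Zv\|_\Omega+\|\nabla Zv\|_\Omega+\|(L+j^2)Zv\|_\Omega\le Cj^{k+1}.$$
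Apply (3.2) to $Zv$ and use $2\operatorname{Re}(Zv,h\cdot\nabla Zv)_\Omega=-\int_\Omega(\operatorname{div}h)|Zv|^2$. This gives $\|\nabla Zv\|_\Gamma\le Cj^{k+1}$.

The commutator $[Z,\nabla]v$ is a combination, with smooth coefficients, of terms $\nabla\tilde Zv$ with shorter products $\tilde Z$. Thus $\|\partial_Lv\|_{H^k(\Gamma)}\le Cj^{k+1}$ for $k\le2$. The second estimate now follows from the interpolation inequality
$$\|F\|_{L^\infty(\Gamma)}\le C\|F\|_\Gamma^{1-(d-1)/4}\|F\|_{H^2(\Gamma)}^{(d-1)/4}.\qquad\square$$

**Theorem 3.3.** *We have $\|S\|\le C$. Moreover, there is a constant $C_1$ such that for every $\theta\in(0,1]$ one can write $K=K_1+K_2$ with*
$$\|K_1\|_{U\to L^\infty}\le C_1\max\{\rho^{-d/4},\ \rho^{1/2}\theta^{-(d-1)/2}\},\qquad\|K_2\|_{U\to U}\le\theta .$$

*Proof.* We proceed in three steps.

(i) *Estimates in $L^2$.* Put $\Delta_j=\gamma(j)+\big||z|-j\big|$. The Lipschitz bound for $\gamma$ gives $\Delta_j\asymp\gamma(|z|)+\big||z|-j\big|$.

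Let $\omega\in[j-1,j)$. One of the numbers $|z\pm i\omega|$ is at least $(|z|^2+\omega^2)^{1/2}$. The other is at least $\max\{\operatorname{Re}z,\big||z|-\omega\big|\}$. Lemma 3.1 thus gives $|z^2+\omega^2|\ge c(|z|+j)\Delta_j$. By Lemma 3.2,
$$\|D(z)^*\Pi_j\|\le\frac C{\Delta_j},\qquad\|D(z)^*\Pi_j\|_{L^2\to L^\infty}\le\frac{Cj^{(d+1)/2}}{(|z|+j)\Delta_j}.\tag{3.3}$$
For $a\ge1$ and $r\ge0$ we have $\sum_j(a+|r-j|)^{-2}\le C/a$. The Cauchy–Schwarz inequality and the orthogonality of the $\Pi_j$ therefore give
$$\|D(z)\|^2\le C/\operatorname{Re}z .\tag{3.4}$$
In the same way, $\|D(z)^*\Pi_{\ge N}\|^2\le C/\gamma(N)$ for $\Pi_{\ge N}=\sum_{j\ge N}\Pi_j$. The projections commute with multiplication by functions of $t$. Hence (3.1) yields $\|S\|\le C$ and
$$\|\Pi_{\ge N}S\|^2\le C_2/\gamma(N).\tag{3.5}$$

(ii) *Estimates in $L^\infty$.* For $|\tau|\ge1$ we substitute $r=|z(\tau)|$. By Lemma 3.1,
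$$\int_{\mathbb R}\frac{j^2\,d\tau}{(|z|+j)^2\Delta_j^2}\le\frac2{\gamma(j)^2}+C\int_0^\infty\frac{j^2(1+\rho r)}{(r+j)^2}\,\frac{dr}{(\gamma(j)+|r-j|)^2}\le C\,\frac{1+\rho j}{\gamma(j)},$$
because the first factor in the last integrand is at most $1+\rho j$. Fourier inversion, (3.1), (3.3), and the Cauchy–Schwarz inequality in $\tau$ now give
$$\|S^*\Pi_j\|_{Y\to L^\infty}^2\le Cj^{d-1}(1+\rho j)/\gamma(j).$$
For $N=1,2,4,\dots$ let $P_N=\sum_{N\le j<2N}\Pi_j$. Summing the last estimate over $N\le j<2N$ and using (3.5), we find
$$\|S^*P_NS\|_{U\to L^\infty}\le\|S^*P_N\|_{Y\to L^\infty}\|P_NS\|\le C\Theta(N),\qquad\Theta(N)=\frac{N^{d/2}(1+\rho N)^{1/2}}{\gamma(N)}.$$

(iii) *The splitting.* Let $N_\theta\ge1$ be the least power of two with $\gamma(N_\theta)\ge C_2/\theta$. Set
$$K_1=\sum_{N<N_\theta}S^*P_NS,\qquad K_2=S^*\Pi_{\ge N_\theta}S .$$
Then $\|K_2\|\le\theta$ by (3.5). Furthermore,
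$$\Theta(N)\asymp\begin{cases}N^{d/2},&N\le\rho^{-1/2},\\ \rho^{-1}N^{d/2-2},&\rho^{-1/2}\le N\le\rho^{-1},\\ \rho^{1/2}N^{(d-1)/2},&N\ge\rho^{-1}.\end{cases}$$
Since $d<4$, the dyadic sums over the first two ranges are at most $C\rho^{-d/4}$. In the third range, $N<N_\theta$ implies $N<C_2/\theta$. Since $d>1$, this range contributes at most $C\rho^{1/2}\theta^{-(d-1)/2}$. $\square$

### 3.3. Shear wave packets

A shear wave leaving the boundary in the normal direction satisfies the impedance relation $\partial_Ly=\sqrt\mu\,zy$, known from absorbing boundary conditions [12]. The next lemma rests on a quantitative form of this relation.

**Lemma 3.4.** *Let $|\tau|\ge1$, $z=z(\tau)$, and $f\in C^\infty(\Gamma)^d$. Then*
$$\Big\|D(z)^*D(z)f-\frac{\sqrt\mu}{2\operatorname{Re}z}f\Big\|_\Gamma\le\frac{C\,\mathcal R}{\operatorname{Re}z},\qquad\mathcal R=\frac{\|\nabla_\Gamma f\|_\Gamma}{|z|}+\|f\cdot n\|_\Gamma+\frac{\|f\|_\Gamma}{(\operatorname{Re}z)^{1/2}}.$$

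*Proof.* Let $y=D(z)f$, $w=\partial_ny$, and $\mathcal E=|z|^2\|y\|^2_\Omega+\int_\Omega W$. Testing $Ly=z^2y$ with $zy$ gives
$$(\operatorname{Re}z)\,\mathcal E=\operatorname{Re}(\partial_Ly,zf)_\Gamma .\tag{3.6}$$
Insert $Ly=\big(2(\operatorname{Re}z)z-|z|^2\big)y$ into (3.2) and integrate the term containing $|z|^2$ by parts. We obtain
$$\mu\|w\|_\Gamma^2+(\lambda+\mu)\|w\cdot n\|_\Gamma^2+\|zf\|_\Gamma^2=4(\operatorname{Re}z)\operatorname{Re}(zy,h\cdot\nabla y)_\Omega+O\big(\|\nabla_\Gamma f\|_\Gamma^2+\mathcal E\big).$$
Since $|h|\le1$, we have $2\sqrt\mu\operatorname{Re}(zy,h\cdot\nabla y)_\Omega\le\mathcal E$. By (3.6), the first term on the right is therefore at most
$$2\sqrt\mu\operatorname{Re}(w,zf)_\Gamma+\frac{2(\lambda+\mu)}{\sqrt\mu}\operatorname{Re}\big(w\cdot n+\operatorname{tr}\nabla_\Gamma f,\ zf\cdot n\big)_\Gamma .$$
Completing the square and applying Young's inequality, we get
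$$\|\sqrt\mu\,w-zf\|_\Gamma^2+\|w\cdot n\|_\Gamma^2\le C\big(\|zf\cdot n\|_\Gamma^2+\|\nabla_\Gamma f\|_\Gamma^2+\mathcal E\big).$$
Up to a constant, the right side also bounds $\Xi^2$, where $\Xi=\|\partial_Ly-\sqrt\mu\,zf\|_\Gamma$. By (3.6), $\mathcal E\le(\Xi+\sqrt\mu\|zf\|_\Gamma)\|zf\|_\Gamma/\operatorname{Re}z$. Absorbing $\Xi$ and using $\operatorname{Re}z\ge c$, we arrive at
$$\|\partial_LD(z)f-\sqrt\mu\,zf\|_\Gamma\le C|z|\mathcal R .\tag{3.7}$$
The same estimate holds with $\bar z$ in place of $z$.

The function $v=D(z)f-D(\bar z)f$ vanishes on $\Gamma$ and satisfies $(\bar z^2+A)v=(\bar z^2-z^2)D(z)f$. Hence
$$D(z)^*D(z)f=\frac{\partial_LD(z)f-\partial_LD(\bar z)f}{z^2-\bar z^2}.$$
Now use (3.7) together with $|z^2-\bar z^2|=4\operatorname{Re}z\,|\operatorname{Im}z|\ge c|z|\operatorname{Re}z$. $\square$

**Theorem 3.5.** *Let $\mathcal O\subset\Sigma$ be open and nonempty. There is a constant $C_0$, and for each $\eta>0$ there are constants $\kappa_0,C_\eta>0$, with the following property. For all $\rho\in(0,1]$ and $\kappa\in(0,\kappa_0]$ there is a nonzero real $f\in C^\infty(\overline\Sigma)^d$ that satisfies (2.4), $\int_{\mathcal O}|f|^2\ge\frac12\|f\|_U^2$, and*
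$$\|f\|_U\le C_\eta\min\{(\kappa\rho)^{d/4},\ \kappa^{(d+1)/2}\rho^{-1/2}\}.\tag{3.8}$$
*The constants may depend on $\mathcal O$, but not on $\rho$ or $\kappa$.*

*Proof.* Fix $(t_0,x_0)\in\mathcal O$, a unit vector $\mathbf a$ tangent to $\Gamma$ at $x_0$, and a chart $x\mapsto x'\in\mathbb R^{d-1}$ of $\Gamma$ centered at $x_0$. Choose a nonzero $\zeta\in C_c^\infty(\mathbb R^{d-1})$ with $0\le\zeta\le1$. Choose also a nonzero real Schwartz function $\varphi$ with $|\varphi|\le e^{-T}$ and $\operatorname{supp}\hat\varphi\subset[-1,1]$.

We use a parameter $\beta\ge2$ and take $\kappa$ small depending on $\beta$. The constants below may depend on the choices just made, but not on $\beta,\kappa,\rho$.

(i) *The packet.* We have $\operatorname{Re}z(2)\le\sqrt5$ and $\operatorname{Re}z(\tau)\to\infty$ as $\tau\to\infty$. Hence there is $\tau_0\ge2$ with $\sqrt\mu/(2\operatorname{Re}z(\tau_0))=\kappa$. Put
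$$N=|z(\tau_0)|,\qquad\ell_t=\beta/\tau_0,\qquad\ell_x=\beta/N,\qquad V=\ell_t\ell_x^{d-1}.$$
Since $\operatorname{Re}z(\tau_0)\le N\le2\tau_0$, we have $\ell_t,\ell_x\le C\beta\kappa$. On $\mathbb R\times\Gamma$ define
$$F(t,x)=\varphi\Big(\frac{t-t_0}{\ell_t}\Big)\cos\big(\tau_0(t-t_0)\big)\,\zeta\Big(\frac{x'}{\ell_x}\Big)\mathbf a,\qquad f=\mathbf 1_I\,e^{t-t_0}F .$$
In the rest of the proof, norms of functions are $L^2$-norms in space and time, with $t\in\mathbb R$.

The Fourier transform of $F$ in time is supported in the two disjoint intervals $\big||\tau|-\tau_0\big|\le\tau_0/\beta$. Thus $\|F\|^2\asymp V$. Moreover,
$$\|\nabla_\Gamma F\|\le C\ell_x^{-1}\|F\|,\qquad\|F\cdot n\|\le C\ell_x\|F\|,\qquad\|(t-t_0)^kF\|\le C\ell_t^k\|F\|\quad(k=1,2).$$

(ii) *The problem on the whole time axis.* On the two frequency intervals, Lemma 3.1 gives $|z|\asymp N$, $\operatorname{Re}z\asymp1/\kappa$, and $|\sqrt\mu/(2\operatorname{Re}z)-\kappa|\le C\kappa/\beta$. Lemma 3.4 and Plancherel's theorem imply
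$$\|\mathbf D^*\mathbf DF-\kappa F\|\le C\kappa\,(\beta^{-1}+\ell_x+\kappa^{1/2})\|F\| .\tag{3.9}$$
The resolvent identity gives $\partial_zD(z)=-2z(z^2+A)^{-1}D(z)$, and $\|(z^2+A)^{-1}\|\le1/(|z|\operatorname{Re}z)$. Together with (3.4) and $|z'|\le1$, this yields
$$\|(t-t_0)\mathbf DF\|\le C(\kappa^{3/2}+\kappa^{1/2}\ell_t)\|F\| .\tag{3.10}$$

(iii) *The finite time interval.* By (3.1),
$$Kf=\mathbf 1_I\,e^{t_0-t}\,\mathbf D^*\,\big(\mathbf 1_I\,e^{2(t-t_0)}\big)\,\mathbf D\,\mathbf 1_IF .$$
Since $t_0\in I$, we have $|1-\mathbf 1_I|\le C|t-t_0|^2$ on $\mathbb R$, and $|\mathbf 1_Ie^{k(t-t_0)}-1|\le C|t-t_0|$ for $k=-1,1,2$. The multiplier $\mathbf D$ is bounded uniformly in $\rho$. Using (3.9) and (3.10), we obtain
$$\begin{aligned}\|Kf-\kappa f\|&\le C\big(\|(t-t_0)^2F\|+\|(t-t_0)\mathbf DF\|+\|\mathbf D^*\mathbf DF-\kappa F\|+\kappa\|(t-t_0)F\|\big)\\&\le C\kappa\,(\beta^{-1}+\beta^2\kappa^{1/2})\|F\| .\end{aligned}$$

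We also have $\|f-F\|\le C\ell_t\|F\|$. For small $\kappa$ it follows that $\|f\|^2\asymp V$, and that at least half of $\|f\|^2$ comes from $\mathcal O$. Clearly $|f|\le1$ and $\int_X|f|^{1/2}\le CV$. Hence $C_0$ can be chosen independently of $\beta$. Taking first $\beta$ large and then $\kappa_0$ small gives (2.4).

Finally, Lemma 3.1 gives $V\asymp\beta^dN^{-d}(1+\rho N)^{-1}$ and $\gamma(N)\asymp1/\kappa$. For small $\kappa$ the latter implies both $\rho N^2\ge c/\kappa$ and $N\ge c/\kappa$. These two inequalities yield the two bounds in (3.8). $\square$

## 4. THE RADIUS OF CONVERGENCE FOR DIRICHLET BOUNDARY CONTROL

We now combine the preceding results for problem (1.1)–(1.2). Recall that $\Omega$ is smooth, $d=2,3$, $\alpha,\rho\in(0,1]$, and $R$ is given by (1.4).

### 4.1. Lower bound

**Theorem 4.1.** *There is $c_0=c_0(\Omega,T,\lambda,\mu)>0$ such that the following holds for arbitrary data $y_d,u_a,u_b$. Let $\varepsilon>0$ satisfy $\nu(\varepsilon)\le(c_0R)^2$, and let*
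$$\|u_0-u^*\|_U\le c_0\varepsilon R .$$
*Then every step of (1.3) at least halves the error, and the convergence is superlinear. If $\nu(\varepsilon)=0$, then*
$$\|e_{k+1}\|_U\le\frac12\Big(\frac{\|e_k\|_U}{c_0\varepsilon R}\Big)^{2/(d-1)}\|e_k\|_U .\tag{4.1}$$

*Proof.* Put $c_0=8^{-(d+1)/2}/C_1$. For $0<\delta\le1/8$, Theorem 3.3 with $\theta=\alpha\delta$ provides the splitting required in Lemma 2.1, with
$$B=B_\delta=\frac{C_1\delta^{-(d-1)/2}}R=\frac{(8\delta)^{-(d-1)/2}}{8c_0R}.$$
For $\delta=1/8$ the hypotheses of that lemma hold whenever $\|e_k\|_U\le c_0\varepsilon R$. By induction, each step at least halves the error.

For any smaller $\delta$, choose $\varepsilon'>0$ with $B_\delta^2\,\nu(\varepsilon')\le\delta^2$. Since $e_k\to0$, the lemma gives $\|e_{k+1}\|_U\le4\delta\|e_k\|_U$ for all large $k$. This is superlinear convergence.

If $\nu(\varepsilon)=0$ and $e_k\ne0$, take $8\delta=(\|e_k\|_U/(c_0\varepsilon R))^{2/(d-1)}$. Then $B_\delta\|e_k\|_U=\varepsilon/8$, and the lemma gives (4.1). $\square$

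### 4.2. Upper bounds

**Theorem 4.2.** *There are $\alpha_0,C>0$, depending only on $\Omega,T,\lambda,\mu$, such that for $0<\alpha\le\alpha_0$, $0<\rho\le1$, and every centered problem with half-width $b$,*
$$c_0\,bR\le r_*\le C\,bR .$$
*More precisely, there is an admissible control $u_0$ with $u_0-u^*$ smooth and $\|u_0-u^*\|_U\le CbR$ such that (1.3) fails to converge for every initial guess in a $U$-neighborhood of $u_0$.*

*Proof.* Since $\nu(b)=0$, the lower bound follows from Theorem 4.1.

Take $C_0$ from Theorem 3.5 with $\mathcal O=\Sigma$. Then take $M$ and $\eta$ from Lemma 2.4, and the corresponding $\kappa_0$ from Theorem 3.5. Put $\alpha_0=\min\{1,\kappa_0/M^2\}$. For every $\kappa\in[M^2\alpha,\kappa_0]$ we obtain a smooth function $e=M\alpha bf/\kappa$ with $|e|\le b$ and $\Psi(e)>0$. By (3.8),
$$\|e\|_U\le\begin{cases}Cb\,\alpha\rho^{d/4}&\text{for }\kappa=\kappa_0,\\ Cb\,\alpha^{(d+1)/2}\rho^{-1/2}&\text{for }\kappa=M^2\alpha .\end{cases}\tag{4.2}$$
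One of these two choices gives $\|e\|_U\le CbR$. Set $u_0=u^*+e$. Since the set $\{\Psi>0\}$ is open, Lemma 2.3 completes the proof. $\square$

For problems that are not centered, and whose constraints may be active, the same scale bounds the size of any ball on which the method is a contraction.

**Theorem 4.3.** *Let $\mathcal O\subset\Sigma$ be open and nonempty. There are $\alpha_0,C>0$, depending only on $\mathcal O,\Omega,T,\lambda,\mu$, with the following property. Let $0<\alpha\le\alpha_0$, $0<\rho\le1$, and $u_b-u_a\equiv2b$. Suppose that $u_a<u^*<u_b$ almost everywhere on $\mathcal O$ in all components. Then there is $u_0\in U$ with*
$$0<\|u_0-u^*\|_U\le CbR,\qquad\|u_1-u^*\|_U\ge2\|u_0-u^*\|_U .$$

*Proof.* Construct $e$ as in (4.2), now applying Theorem 3.5 to the given set $\mathcal O$. The assertion follows from Lemma 2.4(ii). $\square$

### 4.3. Choice of the damping parameter

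**Corollary 4.4.** *For centered problems with half-width $b$ and $\alpha\le\alpha_0$,*
$$\sup_{0<\rho\le1}r_*\asymp\begin{cases}b\,\alpha^{5/4},&d=2,\\ b\,\alpha^{8/5},&d=3.\end{cases}$$
*A choice $\rho=\rho(\alpha)$ attains this order if and only if $\rho\asymp\alpha^{1/2}$ for $d=2$, or $\rho\asymp\alpha^{4/5}$ for $d=3$.*

*Proof.* With $\rho_\alpha=\alpha^{2(d-1)/(d+2)}\le1$ we have
$$R=\alpha\rho_\alpha^{d/4}\min\{(\rho/\rho_\alpha)^{d/4},\ (\rho/\rho_\alpha)^{-1/2}\}.$$
Now apply Theorem 4.2. $\square$

For comparison, a fixed damping parameter gives the smaller orders $b\alpha^{3/2}$ for $d=2$ and $b\alpha^2$ for $d=3$.

**Remark 4.5.** The bound for $S$ obtained in [8, Theorem 3.6] blows up as $\rho\to0$. Theorem 3.3 shows that on smooth domains $\|S\|$ stays bounded. The decay $r_*\asymp\rho^{d/4}$ for a centered problem with fixed small $\alpha$ is therefore not caused by a loss of well-posedness.

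**Remark 4.6.** In [8] it is shown that $q$ maps into $L^r$ for $r<5/2$ if $d=2$, and for $r<12/5$ if $d=3$. For the linear part $-K$ of $q$ and fixed $\rho$, the critical exponent is $r_c=2(d+1)/(d-1)$, that is, $6$ and $4$, respectively.

Indeed, let $\|u\|_U=1$ and let $\Lambda$ be large. Theorem 3.3 with a suitable $\theta\asymp\Lambda^{-2/(d-1)}$ gives $|\{|Ku|>\Lambda\}|\le4\theta^2/\Lambda^2\le C_\rho\Lambda^{-r_c}$. Hence $K\colon U\to L^r$ is bounded for $r<r_c$. For $r>r_c$ it is unbounded, since (2.5) and (3.8) give
$$\|Kf\|_{L^r}/\|f\|_U\ge c_\rho\,\kappa^{1-(d+1)(1/2-1/r)}\to\infty\qquad(\kappa\to0).$$

**Remark 4.7.** The two-sided estimate of $r_*$ is proved only for centered problems. For other data, the number $\varepsilon$ in Theorem 4.1 may depend on $\alpha$ and $\rho$, and Theorem 4.3 does not exclude convergence after an initial growth of the error. Corollary 4.4 optimizes the radius alone and does not account for the difference between the damped and undamped solutions. All results concern the full-step method in function space.

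## REFERENCES

1. A. H. Barnett and A. Hassell, *Boundary quasi-orthogonality and sharp inclusion bounds for large Dirichlet eigenvalues*, SIAM J. Numer. Anal. **49** (2011), 1046–1063.
2. M. I. Belishev and I. Lasiecka, *The dynamical Lamé system: Regularity of solutions, boundary controllability and boundary data continuation*, ESAIM Control Optim. Calc. Var. **8** (2002), 143–167.
3. I. Ben Gharbia and J. Ch. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Program. **134** (2012), 349–364.
4. M. Bergounioux, K. Ito, and K. Kunisch, *Primal-dual strategy for constrained optimal control problems*, SIAM J. Control Optim. **37** (1999), 1176–1194.
5. M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. **13** (2003), 865–888.
6. M. Hinze and M. Vierling, *Variational discretization and semi-smooth Newton methods; implementation, convergence and globalization in pde constrained optimization with control constraints*, arXiv:0912.0488.
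7. D. R. Hunter and K. Lange, *A tutorial on MM algorithms*, Amer. Statist. **58** (2004), 30–37.
8. A. Kröner, *Semi-smooth Newton methods for optimal control of the dynamical Lamé system with control constraints*, Numer. Funct. Anal. Optim. **34** (2013), 741–769.
9. A. Kröner, K. Kunisch, and B. Vexler, *Semismooth Newton methods for optimal control of the wave equation with control constraints*, SIAM J. Control Optim. **49** (2011), 830–858.
10. K. Kunisch and A. Rösch, *Primal-dual active set strategy for a general class of constrained optimal control problems*, SIAM J. Optim. **13** (2002), 321–334.
11. I. Lasiecka, J.-L. Lions, and R. Triggiani, *Non homogeneous boundary value problems for second order hyperbolic operators*, J. Math. Pures Appl. **65** (1986), 149–192.
12. J. Lysmer and R. L. Kuhlemeyer, *Finite dynamic model for infinite media*, J. Eng. Mech. Div. ASCE **95** (1969), 859–877.
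13. I. P. A. Papadopoulos and M. Hintermüller, *Mesh-dependent iteration count growth in primal-dual active set strategies*, arXiv:2607.26622.
14. M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim. **13** (2003), 805–842.
15. D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, arXiv:2503.21612.
16. X. Xu, *Gradient estimates for the eigenfunctions on compact manifolds with boundary and Hörmander multiplier theorem*, Forum Math. **21** (2009), 455–476.
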